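# A SHORT PROOF OF WELLNER'S STRONG LAW FOR FUNCTIONS OF ORDER STATISTICS

Claude

*Autonomous unpublished manuscript*

Wellner's strong law for linear functions of order statistics is derived by dominated convergence from two elementary inequalities. The proof covers the whole range of his power bounds on the scores and on the function being averaged, and it does not need his conditions on the variation of that function. His weighted Glivenko–Cantelli theorem is no longer required, but is given a brief separate proof.

*AMS subject classifications.* 60F15, 62G30.

*Key words and phrases.* L-statistics, empirical quantile function, dominated convergence, nearly linear bounds.

## 1. Introduction.

Consider independent random variables $\xi_1,\xi_2,\dots$, each uniform on $(0,1)$. Write $\xi_{n1}\le\dots\le\xi_{nn}$ for the ordered values of the first $n$, $\Gamma_n$ for their empirical distribution function, and $I$ for the identity function, so that $dI$ is Lebesgue measure. Given scores $c_{ni}$ and a function $g$ on $(0,1)$, put

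$$J_n(s)=c_{ni},\qquad \Gamma_n^{-1}(s)=\xi_{ni}\qquad\text{for } (i-1)/n<s\le i/n,$$

and

$$T_n=\frac1n\sum_{i=1}^n c_{ni}\,g(\xi_{ni})=\int_0^1 J_n\,g(\Gamma_n^{-1})\,dI,\qquad \mu_n=\int_0^1J_n\,g\,dI. \tag{1}$$

Wellner ([10], Theorem 3) proved that $T_n-\mu_n\to0$ with probability one (w.p. 1) when $J_n$ and $g$ obey power bounds at $0$ and $1$ whose product is integrable, and $g$ satisfies a weighted variation condition. The purpose of this note is to simplify the proof of that theorem.

The proof in [10] starts from Shorack's [6] integration by parts, which leaves a main term and three remainders. The main term is handled by two further theorems: a weighted Glivenko–Cantelli theorem, whose convergence half is also due to Lai [2], and the "nearly linear" bounds for $\Gamma_n$, imported from [11]. For a textbook account of the subject see [8], Chapter 19.

The closest earlier approach to the present one is that of van Zwet [9]. He worked directly with (1) and the convergence of $g(\Gamma_n^{-1})$ to $g$, and obtained strong laws under integrability conditions alone. Baklanov [1] gives a short version of this argument. It ends with Hölder's inequality, and in that form it needs $g$ to be integrable and $\int_0^1|J_n|\,dI$ to be bounded. Wellner's theorem allows either condition to fail (Examples 1 and 2 below). Mason [3] and Norvaiša [4] give necessary as well as sufficient conditions for particular classes of scores.

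We keep van Zwet's starting point and show that, w.p. 1, all the products $J_n\,g(\Gamma_n^{-1})$ lie under one integrable function. For this it is enough to compare $\xi_{ni}$ with its mean, and the comparison takes two applications of Markov's inequality. There is no integration by parts, no remainder term, no weighted limit theorem, and no division into cases according to the exponents. The only results quoted in the proofs are the ordinary strong law, the ordinary Glivenko–Cantelli theorem, the Borel–Cantelli lemmas and dominated convergence.

Theorems are numbered to match [10]. The complete proof of the strong law consists of the proofs of Theorems 2 and 3. Theorem 1 is included so that both principal results of [10] are covered, and is not used afterwards.

## 2. A weighted Glivenko–Cantelli theorem and bounds for order statistics.

For $h$ positive on $(0,1]$ write $\rho_h(F,G)=\sup_{0<t\le1}|F(t)-G(t)|/h(t)$, and write $\rho$ when $h\equiv1$.

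**THEOREM 1.** *Let $h$ be positive and nondecreasing on $(0,1]$.*

(A) *If $\int_0^1(1/h)\,dI<\infty$, then $\rho_h(\Gamma_n,I)\to0$ w.p. 1.*

(B) *If $\int_0^1(1/h)\,dI=\infty$, then $\limsup_n\rho_h(\Gamma_n,0)=\limsup_n\rho_h(\Gamma_n,I)=\infty$ w.p. 1.*

**PROOF.** Put $f=1/h$, and let $c$ be a positive integer.

(A) The function $f_c=(f-c)^+$ is nonincreasing, so $f_c(t)G(t)\le\int f_c\,dG$ for $G=\Gamma_n$ and for $G=I$. Since $f\le c+f_c$,

$$\rho_h(\Gamma_n,I)\le c\,\rho(\Gamma_n,I)+\frac1n\sum_{j=1}^nf_c(\xi_j)+\int_0^1f_c\,dI\;\longrightarrow\;2\int_0^1f_c\,dI\quad\text{w.p. 1}.$$

The limit tends to $0$ as $c\to\infty$.

(B) Both $\Gamma_n$ and $\Gamma_n-I$ jump by at least $1/n$ at $\xi_n$, and $f\ge f(\xi_n)$ on $(0,\xi_n]$. So both suprema are at least $f(\xi_n)/(2n)$. Since $Ef(\xi_1)=\infty$, the probabilities of the independent events $\{f(\xi_n)>cn\}$ have infinite sum. Hence w.p. 1, for every $c$, infinitely many of these events occur. $\square$

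**REMARK 1.** This is a condensed form of Wellner's argument rather than a different one. The saving is in (B), where [10] also uses a theorem of Robbins and Siegmund [5], a comparison of $h$ with linear functions, and an integration by parts.

The next theorem is a version, for order statistics, of the nearly linear bounds of [11]; see [7] for finer results. Its proof combines the monotonicity inequality just used, which also appears in [10], with the familiar Chernoff bound for a binomial tail. Put $t_{ni}=i/(n+1)$.

**THEOREM 2.** *Fix $\varepsilon>0$. W.p. 1 there is a finite $K=K(\omega,\varepsilon)$ such that, for all $1\le i\le n<\infty$ and with $t=t_{ni}$,*

$$K^{-1}t^{\varepsilon}\le\frac{\xi_{ni}}{t}\le Kt^{-\varepsilon}, \tag{2}$$

$$K^{-1}(1-t)^{\varepsilon}\le\frac{1-\xi_{ni}}{1-t}\le K(1-t)^{-\varepsilon}. \tag{3}$$

**PROOF.** Let $p=1/(1+\varepsilon)$. At least $i$ of the first $n$ observations are at most $\xi_{ni}$, so

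$$t\,\xi_{ni}^{-p}\le\frac1n\sum_{j=1}^n\xi_j^{-p}.$$

Since $E\xi_1^{-p}<\infty$, the strong law shows that these averages have a finite supremum $L$ w.p. 1. Thus $\xi_{ni}\ge(t/L)^{1+\varepsilon}$, which is the lower bound in (2).

For $0<x<1$ the count $N=n\Gamma_n(x)$ is binomial $(n,x)$, and

$$P(\xi_{ni}>x)=P(N<i)\le2^iE2^{-N}=2^i(1-x/2)^n\le e^{\,i-nx/2}.$$

The resulting bound on $P(\xi_{ni}>x)$ is trivially true for $x\ge1$. At $x=4(i/n)\log(en/i)$ it equals $e^{-i}(i/n)^{2i}\le i^2e^{-i}n^{-2}$, which is summable over all pairs $(n,i)$. Also $t\le i/n\le2t$. So by Borel–Cantelli, w.p. 1,

$$\xi_{ni}\le 8t\log(e/t)$$

for all but finitely many pairs. As $t^\varepsilon\log(e/t)$ is bounded on $(0,1)$, the upper bound in (2) follows, with $K$ enlarged to cover the exceptional pairs.

Finally, (3) is (2) for the sequence $1-\xi_1,1-\xi_2,\dots$ and the index $n+1-i$. $\square$

## 3. The strong law for $T_n$.

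Fix real numbers $b_1,b_2$ of either sign, and $M,\delta>0$. With $a_k=-1+b_k+\delta$, define on $(0,1)$

$$B(t)=Mt^{-b_1}(1-t)^{-b_2},\qquad D(t)=Mt^{a_1}(1-t)^{a_2},\qquad w(t)=t(1-t).$$

Then $BD=M^2w^{-1+\delta}$ is integrable.

**ASSUMPTION 1 (Growth).** The function $g$ is Borel measurable and continuous Lebesgue almost everywhere. On $(0,1)$ we have $|g|\le D$, and $|J_n|\le B$ for every $n$.

The bounds $B$ and $D$ are those of [10]. There $g$ is taken to be left continuous and locally of bounded variation, with

$$\int_0^1Bw^{1-\delta/2}\,d|g|<\infty. \tag{4}$$

Such a $g$ has at most countably many discontinuities, so Wellner's hypotheses imply Assumption 1. Condition (4) will not be used.

**THEOREM 3.** *Under Assumption 1,*

$$|T_n-\mu_n|\le\int_0^1|J_n|\,\bigl|g(\Gamma_n^{-1})-g\bigr|\,dI\longrightarrow0\quad\text{w.p. 1}. \tag{5}$$

**PROOF.** The inequality comes from (1). Lowering $\delta$ only increases $D$, so assume $\delta\le1$. Choose $\varepsilon>0$ with $\varepsilon|a_k|\le\delta/2$ for $k=1,2$. Fix an outcome for which (2) and (3) hold, the $\xi_j$ are distinct, and $\rho(\Gamma_n,I)\to0$; almost every outcome qualifies.

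Since $\Gamma_n(\xi_{ni})=i/n$, we have $|\Gamma_n^{-1}-I|\le\rho(\Gamma_n,I)+1/n\to0$. As $|J_n|\le B$, the integrand in (5) therefore tends to $0$ at every continuity point of $g$, and so almost everywhere.

It remains to dominate the integrand. Let $s\in(0,1)$ lie in $((i-1)/n,\,i/n]$, and put $t=t_{ni}$. Then $t$ lies in the same interval, so $|J_n(s)|=|J_n(t)|\le B(t)$. Also $s\le2t$ and $1-s\le2(1-t)$, so $w(s)\le4w(t)$. By (2) and (3), with $C=K^{|a_1|+|a_2|}$,

$$\frac{D(\xi_{ni})}{D(t)}=\Bigl(\frac{\xi_{ni}}{t}\Bigr)^{a_1}\Bigl(\frac{1-\xi_{ni}}{1-t}\Bigr)^{a_2}\le C\,w(t)^{-\delta/2}.$$

Consequently

$$\bigl|J_n(s)\,g(\Gamma_n^{-1}(s))\bigr|\le B(t)D(\xi_{ni})\le CM^2w(t)^{-1+\delta/2}\le4CM^2w(s)^{-1+\delta/2}.$$

The right side is integrable and does not depend on $n$. The same is true of the bound $|J_ng|\le BD$. Dominated convergence gives (5). $\square$

In particular, under Assumption 1, any finite limit of the sequence $\mu_n$ is also the almost sure limit of $T_n$. This is Corollary 2 of [10].

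**ASSUMPTION 2 (Limiting scores).** $J_n\to J$ almost everywhere on $(0,1)$.

**THEOREM 4.** *Under Assumptions 1 and 2, $Jg$ is integrable and $T_n\to\int_0^1Jg\,dI$ w.p. 1.*

**PROOF.** As in [10], the bound $|J_ng|\le BD$ and dominated convergence show that $Jg$ is integrable and that $\mu_n\to\int_0^1Jg\,dI$. Now apply Theorem 3. $\square$

**REMARK 2.** Apply (5) to the largest admissible scores, for which $c_{ni}$ is the infimum of $B$ on $((i-1)/n,\,i/n]\cap(0,1)$. The resulting integral bounds $|T_n-\mu_n|$ for every array with $|J_n|\le B$. So for fixed $g$ the convergence in Theorem 3 is uniform over these arrays, and the scores may depend on the observations.

**REMARK 3.** Van Zwet's observation that $g(\Gamma_n^{-1})\to g$ in measure removes the continuity requirement from Assumption 1. The following approximation argument is of the kind used in [1]. Let $g$ be Borel, let $\phi=\arctan g$, and let $\psi$ be continuous on $[0,1]$. Then

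$$\int_0^1|\phi(\Gamma_n^{-1})-\phi|\,dI\le\frac1n\sum_{j=1}^n|\phi-\psi|(\xi_j)+\int_0^1|\psi(\Gamma_n^{-1})-\psi|\,dI+\int_0^1|\psi-\phi|\,dI,$$

and the right side tends to $2\int_0^1|\phi-\psi|\,dI$ w.p. 1. Letting $\psi$ run through a sequence converging to $\phi$ in $L_1$ shows that the left side tends to $0$ w.p. 1. For such an outcome, every subsequence has a further subsequence along which $g(\Gamma_n^{-1})\to g$ almost everywhere. The domination in Theorem 3 did not use continuity, so (5) follows as before.

We close with three examples. The first two fall under Wellner's theorem but outside the Hölder argument described in Section 1. The third falls outside Wellner's theorem.

**EXAMPLE 1** (Example 3 of [10]). Take $g=I$ and $c_{ni}=(i/n)^{-b}$ with $1<b<2$. Assumption 1 holds with $M=1$, $b_1=b$, $b_2=0$ and $\delta=2-b$. Theorem 4 gives $T_n\to1/(2-b)$ w.p. 1, although $\int_0^1|J_n|\,dI\ge n^{b-1}\to\infty$.

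**EXAMPLE 2.** Take $g(t)=t^{-2}$ and $c_{ni}=((i-1)/n)^2$. Assumption 1 holds with $M=1$, $b_1=-2$, $b_2=0$ and $\delta=1$. Theorem 4 gives $T_n\to1$ w.p. 1, although $g$ is not integrable.

**EXAMPLE 3.** Take $g(t)=\sin(1/t)$ and any scores $c_{ni}=\pm1$. Theorem 3 applies with $B=D=1$. Any admissible $B$ is at least $1$, so for every $\delta>0$ the integral in (4) is at least $\int_0^1(1-t)\,t^{-1}|\cos(1/t)|\,dt=\infty$.
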